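# Sharp Global and Adaptive Local Density Estimation in Besov Spaces via Weighted Block Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block thresholding estimators of a density combine the optimal global rate with the adaptive pointwise rate, but their global risk is controlled only up to a constant factor. For compactly supported densities with a known upper bound, a wavelet estimator is constructed whose maximum integrated squared risk is within a factor $1+O(n^{-\kappa})$, $\kappa>0$, of the minimax risk. This holds adaptively over balls of $B^s_{2,\infty}$ in the wavelet norm, with $s$ up to the order of the wavelet, perturbed by sparse irregular parts such as a growing number of jumps. The same estimator attains the adaptive rate at each point of Hölder smoothness, and also in the supremum norm inside intervals of Hölder smoothness. Its last step merges any two bounded estimators. Up to small remainders, this step keeps the squared error of the first and at most doubles the supremum error of the second. The factor 2 and the order of the squared error remainder are optimal. No merging rule of comparable accuracy exists when smoothness is assumed at a single point only.

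*MSC*: Primary 62G07; secondary 62G20.
*Key words and phrases.* Wavelets, block thresholding, sharp minimax risk, local adaptivity, supremum norm.

## 1. Introduction

A density estimator is usually judged both by its integrated error and by its error near a given point. Wavelet thresholding does well on both counts without knowledge of the smoothness. The term-by-term rule of Donoho et al. (1996) comes within a logarithmic factor of the minimax rate over Besov balls. At a point, such a factor is the unavoidable cost of adaptation, see Lepski (1990) and Brown and Low (1996). For integrated error it can be avoided. Hall et al. (1998) removed it by thresholding coefficients in blocks, even when an irregular function is added to the smooth part of the density.

Chicken (2001) showed that blocks of length $\log n$ give the global rate $n^{-2s/(2s+1)}$ and the adaptive pointwise rate together, and argued that longer blocks lose the second property. See also Chicken and Cai (2005) and, for Gaussian models, Cai (1999), Cai and Low (2005) and Cai et al. (2007). These results locate the global risk only to within a constant factor.

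Exact global constants go back to Pinsker (1980). They are attained adaptively by Efromovich (1985) and Rigollet (2006) for densities, and by Cai et al. (2009) and Cai and Zhou (2009) in Gaussian models. Those estimators use long or data-selected blocks and, to my knowledge, have no pointwise guarantee. Schmidt-Hieber (2013) attained the optimal rates in all $L_p$ norms, including the supremum norm, over Hölder balls in white noise. He asked whether there is a generic way to combine estimators that are optimal for two different losses.

In this paper, the unspecified constant in Theorem 1 of Chicken (2001) is replaced by the exact minimax value, with a polynomially small relative error, over a larger class. Pointwise adaptivity is retained, and local adaptivity in the supremum norm is added. Two devices are used. First, a resolution level shrunk by a weight $w$ is cut into blocks of length of order $w^{-2}\log n$. Apart from a negligible set of blocks, a block is discarded only when this does not increase its risk. Second, the resulting estimator is clipped around a soft threshold estimator at a level found by testing. The second device applies to arbitrary estimators, and it answers Schmidt-Hieber's question for the $L_2$ and supremum losses in the case of bounded densities.

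Notation and function classes are collected in section 2. The estimator and the theorems are in section 3, and section 4 contains the proofs.

## 2. Definitions and Notation

### *2.1 Wavelets*

Fix an integer $N\ge1$. Let $\phi$ and $\psi$ be continuously differentiable wavelets of Daubechies (1992), supported in $[-q,q]$, with $\psi$ orthogonal to all polynomials of degree less than $N$. Put $\phi_j=\phi(\cdot-j)$ and $\psi_{ij}=2^{i/2}\psi(2^i\cdot-j)$ for $i\ge0$ and $j\in\mathbb Z$. The coefficients of $f$ are $\alpha_j=\int f\phi_j$ and $\beta_{ij}=\int f\psi_{ij}$, and
$$D_if=\sum_j\beta_{ij}\psi_{ij},\qquad K_if=\sum_j\alpha_j\phi_j+\sum_{k<i}D_kf .$$
The operator $K_i$ has kernel $2^i\sum_j\phi(2^ix-j)\phi(2^iy-j)$ and reproduces polynomials of degree less than $N$, see Härdle et al. (1998). At any point, at most $2q+1$ wavelets of one level are nonzero. If $f$ is bounded, then $|\beta_{ij}|\le C2^{-i/2}$.

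Generic positive constants $C$ and $c$ may depend on the wavelet and on the parameters of the classes below. They never depend on $n$, $f$ or the point $x_0$.

### *2.2 Besov, Hölder, and other spaces*

Let $\mathcal D$ be the set of probability densities that are bounded by $A$ and vanish outside $[-L,L]$. To exclude trivial cases, assume $2LA>1$. The uniform density $f_0$ on $[-L,L]$ then has height $b=1/(2L)<A$.

For $0<s\le N$, $M>0$ and $0<\nu<1/(2s+1)$, let $\mathcal F_n(s,M,\nu)$ consist of those $f\in\mathcal D$ whose coefficients can be written as $\beta_{ij}=\beta'_{ij}+\beta''_{ij}$ with
$$\sum_j(\beta'_{ij})^2\le e_i:=M^22^{-2is}\quad\text{for all } i\ge0, \tag{1}$$
$$\sum_{i,j}\min\{(\beta''_{ij})^2,\,n^{-1}\}\le n^{-\nu}\,n^{-2s/(2s+1)} . \tag{2}$$
Condition (1) describes a ball of $B^s_{2,\infty}$, and (2) says that the irregular part is sparse. The benchmark for the global risk is
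$$\Gamma_n(s,M)=\sum_{i\ge0}\frac{e_i\,2^i/n}{e_i+2^i/n}\ \asymp\ n^{-2s/(2s+1)} . \tag{3}$$

Hall et al. (1998) and Chicken (2001) consider densities $f=f_1+f_2$, with both terms supported in $[-L,L]$ and $f_1$ in the ball of radius $M$ of $B^s_{2,\infty}$. Besov norms are understood here as wavelet sequence norms. In the class $\tilde V_{s_1}$, the function $f_2$ lies in the ball of radius $M$ of $B^{s_1}_{p,\infty}$, where $p=2/(2s+1)$. In the class $V_{d,\tau}$, it is a piecewise polynomial of degree $d<N$ with at most $\tau$ break points.

**Lemma 1** *For all large $n$, the class $\mathcal F_n(s,M,\nu)$ contains*

*(a) $\tilde V_{s_1}\cap\mathcal D$, if $s_1>s$ and $\nu<1/(2s+1)-1/(2s_1+1)$;*

*(b) $V_{d,\tau}\cap\mathcal D$, if $\tau\le n^a$ for some fixed $a>0$ and $\nu<1/(2s+1)-a$.*

For $0<t\le N$, let $\Lambda^t(M,x_0,\delta)$ consist of those $f\in\mathcal D$ for which some polynomial $\pi$ of degree less than $t$ satisfies
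$$|f(y)-\pi(y)|\le M|y-x_0|^t\quad\text{for } |y-x_0|<\delta . \tag{4}$$
By Taylor's theorem, this includes every member of $\mathcal D$ in the local Hölder class of Chicken (2001). Smoothness throughout an interval is described by
$$\Lambda^t_u(M,x_0,\delta)=\bigcap_{|x-x_0|\le\delta}\Lambda^t(M,x,\delta).$$

## 3. Density Estimation

### *3.1 The Weighted Blocks*

Let $X_1,\dots,X_n$ be independent with density $f$. Set aside two validation samples, each of size $m=\lceil n^{1-1/(4N+2)}\rceil$. The averages of a function $g$ over them are written $\mathbb P'g$ and $\mathbb P''g$. From the remaining observations, form a main sample with three parts of size $n_1=\lfloor(n-2m)/3\rfloor$. It is assumed that $n$ is large enough for $n_1\ge n/4$.

Let $\hat\beta^{(k)}_{ij}$ be the average of $\psi_{ij}$ over part $k$. Let $\hat\alpha_j$ and $\hat\beta_{ij}$ be the averages of $\phi_j$ and $\psi_{ij}$ over all three parts. Only the levels $i\le R=\lfloor\log_2(n/\log n)\rfloor$ are used. With $\hat v_{ij}$ the average of $\psi_{ij}^2$ over part 1, put
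$$\hat V_{ij}=\hat v_{ij}+\frac{2^i\log n}{n},\qquad \lambda_{ij}=C_0\sqrt{\frac{\hat V_{ij}\log n}{n}} .$$
Here $C_0\ge1$ is the constant of lemma 2 below, which depends only on $\psi$.

Consider a weight $w$ in $W=\{0,1/n,2/n,\dots,1\}$. If $w>0$, divide the indices $j$ of level $i$ into consecutive blocks $B$ of length
$$l=l(w)=\lceil C_1w^{-2}\log n\rceil,\qquad C_1=(6000\,C_0^4)^2 .$$
A block is *retained* if
$$\sum_{j\in B}\hat\beta^{(1)}_{ij}\hat\beta^{(2)}_{ij}>\frac{w\,l}{1000\,C_0\,n}\max_{j\in B}\hat V_{ij}, \tag{5}$$
and is *discarded* otherwise. Set $w_{ij}=w$ on retained blocks and $w_{ij}=0$ on discarded blocks. If $w=0$, set all $w_{ij}=0$.

Let $\tilde\beta_{ij}(w)$ be the point of $[\hat\beta_{ij}-\lambda_{ij},\hat\beta_{ij}+\lambda_{ij}]$ nearest to $w_{ij}\hat\beta_{ij}$, and put
$$\tilde D_i^w=\sum_j\tilde\beta_{ij}(w)\psi_{ij}.$$
The restriction to an interval is the limited translation idea of Efron and Morris (1971). Thresholds built from estimated variances are used, for example, by Reynaud-Bouret et al. (2011).

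### *3.2 The Density Estimator*

Let $\hat w_i$ minimize $\|\tilde D_i^w\|_2^2-2\,\mathbb P'\tilde D_i^w$ over $w\in W$. Writing $[\,\cdot\,]_0^A$ for truncation to $[0,A]$, define
$$\tilde f=\Big[\sum_j\hat\alpha_j\phi_j+\sum_{i=0}^R\tilde D_i^{\hat w_i}\Big]_0^A,\qquad \bar f=\Big[\sum_j\hat\alpha_j\phi_j+\sum_{i=0}^R\tilde D_i^{0}\Big]_0^A . \tag{6}$$
The second of these is a soft threshold estimator.

The two are now merged. Partition the line into intervals $Q$ of length $1/\log n$, called cells. For $a\ge0$, let $f_a(x)$ be the point of $[\bar f(x)-a,\bar f(x)+a]$ nearest to $\tilde f(x)$. Put $\eta=5A\log n/m$. The level $a$ is *rejected* on $Q$ if the function $g=(\tilde f-f_a)1_Q$ satisfies
$$\mathbb P''g-\int gf_a>\|g\|_2\sqrt{2\eta}+\eta . \tag{7}$$
Let $\hat a_Q$ be the smallest $a\in\{0,A/n,2A/n,\dots,A\}$ that is not rejected. It exists because $g=0$ when $a=A$. The estimator is
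$$\hat f=f_{\hat a_Q}\quad\text{on } Q. \tag{8}$$
It depends only on the data, $A$, $N$ and the wavelet.

### *3.3 Convergence Rates for the Density Estimator*

**Theorem 1** *Let $\hat f$ be the estimator (8). Let $0<s,t\le N$, $M,\delta>0$ and $0<\nu<1/(2s+1)$. There is a $\kappa>0$, depending only on $s$, $\nu$ and $N$, such that for all large $n$ and all $x_0$,*
$$\sup_{f\in\mathcal F_n(s,M,\nu)}E\|\hat f-f\|_2^2\le(1+Cn^{-\kappa})\,\Gamma_n(s,M), \tag{9}$$
$$\sup_{f\in\Lambda^t(M,x_0,\delta)}E\big(\hat f(x_0)-f(x_0)\big)^2\le C(\log n/n)^{2t/(2t+1)}, \tag{10}$$
$$\sup_{f\in\Lambda^t_u(M,x_0,\delta)}E\sup_{|x-x_0|\le\delta/2}\big(\hat f(x)-f(x)\big)^2\le C(\log n/n)^{2t/(2t+1)} . \tag{11}$$
*The constants in (10) and (11) are uniform for $t$ bounded away from zero.*

The benchmark in (9) is the minimax risk, to the same accuracy.

**Theorem 2** *With $s,M,\nu,\kappa$ as in theorem 1 and $n$ large, every estimator $f^*$ satisfies*
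$$\sup_{f\in\mathcal F_n(s,M,\nu)}E\|f^*-f\|_2^2\ge(1-Cn^{-\kappa})\,\Gamma_n(s,M).$$
*The supremum may be restricted to densities $f_0+f_1$, with $f_1$ supported in $[-L,L]$ and in the ball of radius $M$ of $B^s_{2,\infty}$.*

Theorem 1 of Chicken (2001) gives the bound $Cn^{-2s/(2s+1)}$ over $\tilde V_{s_1}\cap\mathcal D$ when $1/2<s<N$ and $s_1-s>s/((2s+1)(1-\varepsilon))$. By lemma 1, the bound (9) holds there for all $0<s\le N$ and $s_1>s$. It also covers $V_{d,\tau}\cap\mathcal D$ with $n^a$ break points for any $a<1/(2s+1)$, where that paper allows $n^{1/(2N+1)+o(1)}$.

By theorem 2, the bound is sharp on $V_{d,\tau}\cap\mathcal D$ for $\tau\ge2$. It is sharp on $\tilde V_{s_1}\cap\mathcal D$ whenever $f_0$ is an admissible irregular part, for instance if $s_1\le s+1/2$ and $M$ is large enough. The bound (10) is the local rate in Theorem 4 of Chicken (2001), and (11) has no counterpart there.

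The merging step needs no smoothness and no information on how its two inputs were made.

**Theorem 3** *Let $f$ be any density bounded by $A$, and let $m\ge1$ and $n\ge2$ be arbitrary. In (7) and (8), let $\tilde f$ and $\bar f$ be any estimators with values in $[0,A]$ that are independent of the second validation sample. Then for each cell $Q$, with probability at least $1-4n^{-4}$,*
$$\int_Q(\hat f-f)^2\le\int_Q(\tilde f-f)^2+\frac{60A\log n}{m},\qquad \sup_Q|\hat f-f|\le2\sup_Q|\bar f-f|+\frac An . \tag{12}$$
*Suppose further that $\bar f$ is the soft threshold estimator in (6), $m\le n/10$ and $n$ is large. Then (11) holds, and for every $f\in\mathcal D$,*
$$E\|\hat f-f\|_2^2\le E\|\tilde f-f\|_2^2+C(\log n)^2/m . \tag{13}$$

Thus any estimator can be made locally adaptive in the sense of (11) at a nearly parametric cost in the number $m$ of additional observations. The proof of (12) applies to any set $Q$ of finite measure in any sample space.

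Clipping is related to the coefficient truncation of Schmidt-Hieber (2013). Testing where two estimates disagree is in the spirit of Devroye and Lugosi (2001). The factor 2 comes from keeping $\hat f$ no farther from $\bar f$ than $f$ is, as in the work of Bousquet et al. (2019) on total variation. Neither this factor nor the order $\log n/m$ can be improved.

**Theorem 4** *Fix an interval $Q\subset[-L,L]$ of positive length, and let $m/\log n\to\infty$. Suppose a rule forms $f^*$ from $m$ observations and two given functions $\tilde f,\bar f$ with values in $[0,A]$. Suppose that for all such functions and all $f\in\mathcal D$, with probability at least $1-1/n$,*
$$\int_Q(f^*-f)^2\le\int_Q(\tilde f-f)^2+\epsilon_n,\qquad \sup_Q|f^*-f|\le K\sup_Q|\bar f-f|+\epsilon_n',$$
*where $\epsilon_n,\epsilon_n'\to0$. Then $K\ge2$, and $\epsilon_n\ge c\log n/m$ for large $n$.*

The situation is different for the classes (4), in which smoothness is assumed at one point only.

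**Theorem 5** *Let $0<s<N$, $0<\nu<1/(2s+1)$, $0<\delta\le L/2$ and $M,K>0$. For all large $n$ there is an $f_n\in\mathcal F_n(s,M,\nu)$ with the following property. If an estimator $f^*$ satisfies (10) with constant $K$ for all $x_0$ and all $t\in[s/2,N]$, then*
$$E_{f_n}\|f^*-f_n\|_2^2\ge c\,(n\log n)^{-2s/(2s+1)} .$$

The estimator that always returns $f_n$ has zero risk at $f_n$. Any correction enforcing (10) adds at least a fraction $c(\log n)^{-2s/(2s+1)}$ of the minimax risk to it. So (13) has no analogue for (10), and the polynomial accuracy of theorem 1 cannot come from a correction that is equally accurate for all initial estimators. It relies on the blocks of section 3.1.

The bounds (10) and (11) give rates only, not exact constants. The exponent $\kappa$ and the constants in (5) were chosen for ease of proof and have not been optimized.

## 4. Proofs

### *4.1 Preliminaries*

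Let $\mathbb P_k$ denote the average over $k$ independent observations from $f$. If $|g|\le h$ and $\int g^2f\le\sigma^2$, Bernstein's inequality gives, for $u>0$,
$$P\Big(\Big|\mathbb P_kg-\int gf\Big|>\sigma\sqrt{2u/k}+hu/k\Big)\le2e^{-u}. \tag{14}$$
Let $Z$ be the supremum of $|\mathbb P_kg-\int gf|$ over a separable class of such functions. Talagrand's inequality, in the form of Bousquet (2002), implies
$$P\big(Z>2EZ+\sigma\sqrt{2u/k}+3hu/k\big)\le e^{-u}. \tag{15}$$
Both are always used with $u=5\log n$.

*Proof of lemma 1.* Let $\beta'$ and $\beta''$ be the coefficients of $f_1$ and $f_2$. Then (1) holds. In case (a), $\sum_j|\beta''_{ij}|^p\le M^p2^{-ip(s_1-s)}$, and at most $C2^i$ terms are nonzero. Since $p<2$,
$$\sum_j\min\{(\beta''_{ij})^2,n^{-1}\}\le C\min\{2^i/n,\ n^{-2s/(2s+1)}2^{-ip(s_1-s)}\}.$$
Splitting the sum over $i$ at $2^i=n^{1/(2s_1+1)}$ gives a total of $O(n^{-2s_1/(2s_1+1)})$, which yields (2).

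In case (b), each level has at most $C(\tau+2)$ nonzero $\beta''_{ij}$. Also $|\beta''_{ij}|\le|\beta_{ij}|+|\beta'_{ij}|\le C2^{-i\min(s,1/2)}$. So the sum in (2) is $O(n^{a-1}\log n)$. ∎

For $f\in\mathcal D$, let $J_i$ be the set of $j$ for which $2^{-i}[j-q,j+q]$ meets $[-L,L]$. It has at most $C2^i$ elements, and outside it all true and estimated coefficients vanish. The estimators (6) vanish outside $[-L-2q,L+2q]$, so their losses are bounded.

Write $\xi^{(k)}_{ij}=\hat\beta^{(k)}_{ij}-\beta_{ij}$ and $\xi_{ij}=\hat\beta_{ij}-\beta_{ij}$. For a block $B$ at level $i$, put
$$v_{ij}=\int\psi_{ij}^2f,\qquad V_{ij}=v_{ij}+\frac{2^i\log n}n,\qquad V_B=\max_{j\in B}V_{ij},\qquad\sigma_B^2=\frac{V_B}n .$$
Note that $V_{ij}\le A+1$ for $i\le R$. The Euclidean inner product and norm over $B$ are denoted $\langle\cdot,\cdot\rangle_B$ and $\|\cdot\|_B$.

**Lemma 2** *There is a constant $C_0\ge1$, depending only on $\psi$, such that for each $f\in\mathcal D$ the following hold on an event $\Omega$ of probability at least $1-Cn^{-3}$. For all $i\le R$, all $j$, all positive $w\in W$ and all blocks $B$ of length $l=l(w)$,*

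*(a) $V_{ij}/C_0\le\hat V_{ij}\le C_0V_{ij}$;*

*(b) $|\langle\beta,\xi^{(k)}\rangle_B|\le C_0\|\beta\|_B\,\sigma_B\sqrt{\log n}$ for $k=1,2$;*

*(c) $|\langle\xi^{(1)},\xi^{(2)}\rangle_B|\le C_0\,\sigma_B^2\sqrt{l\log n}$;*

*(d) $|\xi_{ij}|\le\lambda_{ij}$.*

*Proof.* In this proof $C'$ depends only on $\psi$, and the only fact used about $l$ is that $l\ge\log n$. Applying (14) to $\psi_{ij}^2$ gives $|\hat v_{ij}-v_{ij}|\le v_{ij}/2+C'2^i\log n/n$. This implies (a).

For a unit vector $y\in\mathbb R^B$, the function $g=\sum_{j\in B}y_j\psi_{ij}$ satisfies $|g|\le C'2^{i/2}$ and $\int g^2f\le(2q+1)V_B$. Since $2^i\log n/n\le V_B$, inequality (14) gives
$$|\langle y,\xi^{(k)}\rangle_B|\le C'\sigma_B\sqrt{\log n}. \tag{16}$$
Taking $y$ proportional to $\beta$ proves (b). The same bound for the single index $j$ and $k=1,2,3$, combined with $V_{ij}\le C'\hat V_{ij}$, proves (d).

Next, $E\|\xi^{(1)}\|_B\le2\sigma_B\sqrt l$, so (15) gives $\|\xi^{(1)}\|_B\le C'\sigma_B\sqrt l$. Conditionally on part 1, apply (16) to part 2 with $y$ proportional to $\xi^{(1)}$. This proves (c).

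Only $O(n^2)$ indices and blocks meet the sets $J_i$, and each of the above inequalities fails with probability at most $2n^{-5}$. ∎

On $\Omega$, the interval defining $\tilde\beta_{ij}(w)$ contains $\beta_{ij}$. Hence, for all $w\in W$,
$$|\tilde\beta_{ij}(w)-\beta_{ij}|\le\min\Big\{C\sqrt{V_{ij}\log n/n},\ |w_{ij}\hat\beta_{ij}-\beta_{ij}|\Big\}. \tag{17}$$

Call a block *balanced* if $\min_{j\in B}v_{ij}\ge V_B/4$. The next lemma shows that a retained block contains signal, and that the rule (5) costs nothing on a balanced block.

**Lemma 3** *Let $w\in W$ be positive, and let $B$ be a block of length $l=l(w)$.*

*(a) On $\Omega$, if $B$ is retained, then $\|\beta\|_B^2\ge c\,w\,l\,\sigma_B^2$.*

*(b) If $B$ is balanced, then $E\big[\|\tilde\beta(w)-\beta\|_B^2\,1_\Omega\big]\le E\|w\hat\beta-\beta\|_B^2$.*

*Proof.* Let $\mathcal G$ be the $\sigma$-field generated by parts 1 and 2. Let $\Omega'\in\mathcal G$ be the event on which (a), (b) and (c) of lemma 2 hold, so that $\Omega\subset\Omega'$. Put $U=wl\sigma_B^2$, and let $T$ be the left side of (5).

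The choice of $l$ gives $\log n\le wl/C_1$ and $\sqrt{l\log n}\le wl/\sqrt{C_1}$. So on $\Omega'$,
$$\big|T-\|\beta\|_B^2\big|\le\tfrac12\|\beta\|_B^2+2C_0^2\sigma_B^2\log n+C_0\sigma_B^2\sqrt{l\log n}\le\tfrac12\|\beta\|_B^2+\frac U{2000\,C_0^2}.$$
The right side of (5) lies between $U/(1000C_0^2)$ and $U/1000$. Therefore a retained block has $\|\beta\|_B^2\ge U/(3000C_0^2)$, which proves (a). A discarded block has $\|\beta\|_B^2\le3U/1000$.

Write $\hat\beta=\mu+\xi^{(3)}/3$, where $\mu=\beta+(\xi^{(1)}+\xi^{(2)})/3$ is $\mathcal G$-measurable. Suppose $\Omega'$ holds and $B$ is balanced and discarded. Then
$$\langle\mu,\beta\rangle_B\le2\|\beta\|_B^2+C_0^2\sigma_B^2\log n\le U/100,$$
$$E\|\xi^{(3)}/3\|_B^2=\frac1{9n_1}\sum_{j\in B}(v_{ij}-\beta_{ij}^2)\ge\frac{l\sigma_B^2}{15}.$$
It follows that
$$E\big[\|w\hat\beta-\beta\|_B^2\,\big|\,\mathcal G\big]\ge\|\beta\|_B^2-\frac{2wU}{100}+\frac{wU}{15}\ge\|\beta\|_B^2 .$$
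The decision (5) is $\mathcal G$-measurable. So on $\Omega'$, whichever decision is taken, the conditional expectation of $\sum_{j\in B}(w_{ij}\hat\beta_{ij}-\beta_{ij})^2$ is at most that of $\|w\hat\beta-\beta\|_B^2$. Part (b) now follows from (17). ∎

### *4.2 Proof of Theorem 3*

Condition on $\tilde f$ and $\bar f$. Each function $g$ in (7) satisfies $|g|\le A$ and $\int g^2f\le A\|g\|_2^2$. By (14), with probability at least $1-2(n+1)n^{-5}$,
$$\Big|\mathbb P''g-\int gf\Big|\le\|g\|_2\sqrt{2\eta}+\eta$$
for all $n+1$ values of $a$. Assume that this event holds.

Suppose $a\ge\sup_Q|\bar f-f|$. Where $g>0$, one has $f_a=\bar f+a\ge f$. Where $g<0$, one has $f_a=\bar f-a\le f$. Thus $\int g(f-f_a)\le0$, and $a$ is not rejected. Consequently $\hat a_Q\le\sup_Q|\bar f-f|+A/n$, which gives the second inequality in (12).

Since $a=\hat a_Q$ is not rejected, the corresponding $g$ satisfies $\int g(f-f_a)\le2\|g\|_2\sqrt{2\eta}+2\eta$. Therefore
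$$\int_Q(f_a-f)^2-\int_Q(\tilde f-f)^2=2\int g(f-f_a)-\|g\|_2^2\le4\|g\|_2\sqrt{2\eta}-\|g\|_2^2+4\eta\le12\eta .$$
This is the first inequality in (12).

For (13), sum over the $O(\log n)$ cells that meet $[-L-2q,L+2q]$. The exceptional events contribute $O(n^{-4})$. On every other cell $\bar f=f=0$, and $\hat f$ lies between $\bar f$ and $\tilde f$, so the loss does not increase. The bound (11) is proved at the end of section 4.3, by an argument that uses only (12), the definition of $\bar f$ and $n_1\ge n/4$. ∎

### *4.3 Proof of Theorem 1*

For the global bound, let $f\in\mathcal F_n(s,M,\nu)$ and put
$$H=n^{1/(2s+1)},\qquad\rho=\frac Hn,\qquad\vartheta=\min\Big\{\frac\nu2,\frac s{4s+2},\frac1{4N+2}\Big\},\qquad\gamma=n^{-\vartheta/(4s+5)} .$$
Then $\Gamma_n\asymp\rho$, $m/n\le Cn^{-\vartheta}$ and $1/m\le n^{-\vartheta}\rho$. Also
$$\gamma\ge H^{-1/10},\qquad\gamma^{4s+5}\ge H^{-s/2}. \tag{18}$$

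Let $I=\{i:\gamma H\le2^i\le H/\gamma\}$, which lies in $[0,R]$ for large $n$. For $i\in I$, let $w_i$ be the number $e_i/(e_i+2^i/n)$ rounded up to $W$. For other $i$, let $w_i=0$. On $I$ one has $w_i\ge c\gamma^{2s+1}$, so the block lengths satisfy
$$l_i:=l(w_i)\le C\gamma^{-(4s+2)}\log n . \tag{19}$$
Finally, let $S=\{(i,j):|\beta''_{ij}|>n^{-1/2}\}$. By (2),
$$|S|\le n^{-\nu}H,\qquad\sum_{(i,j)\notin S}(\beta''_{ij})^2\le n^{-\nu}\rho . \tag{20}$$

*Reduction to fixed weights*

Put $\ell_i(w)=\|\tilde D_i^w-D_if\|_2^2$. On $\Omega$, (17) gives $|\tilde\beta_{ij}(w)|\le C2^{-i/2}$, so $\|\tilde D^w_i\|_\infty\le C$. Conditionally on the main sample, apply (14) to the functions $\tilde D_i^w-\tilde D_i^{w_i}$, for $w\in W$ and $i\le R$. By the definition of $\hat w_i$, outside a further event of probability $O(n^{-3})$,
$$\ell_i(\hat w_i)\le\ell_i(w_i)+C\Big(\sqrt{\ell_i(\hat w_i)}+\sqrt{\ell_i(w_i)}\Big)\sqrt{\frac{\log n}m}+C\frac{\log n}m .$$
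Hence $\ell_i(\hat w_i)\le(1+\gamma)\ell_i(w_i)+C\log n/(\gamma m)$.

The linear part $\sum_j\hat\alpha_j\phi_j$ has risk $O(1/n)$, and truncation does not increase the loss. With (13), this gives
$$E\|\hat f-f\|_2^2\le(1+\gamma)(T_1+T_2+T_3)+C\gamma^{-1}n^{-\vartheta}\rho(\log n)^2 . \tag{21}$$
Here $T_1,T_2,T_3$ are sums of the terms $E[(\tilde\beta_{ij}(w_i)-\beta_{ij})^21_\Omega]$, with $\tilde\beta_{ij}=0$ for $i>R$. The sum $T_1$ is over the levels outside $I$. Within the levels in $I$, the sum $T_2$ is over the blocks that meet $S$ or are not balanced, and $T_3$ is over the remaining blocks.

*Bound on the outer levels $T_1$*

Each term of $T_1$ is at most $\min(\beta_{ij}^2,C\log n/n)$. For $i\le R$ this follows from (17), and for $i>R$ from $|\beta_{ij}|\le C2^{-i/2}$. The levels with $2^i<\gamma H$ have $O(\gamma H)$ nonzero terms in all. For the levels with $2^i>H/\gamma$, use
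$$\min(\beta_{ij}^2,C\log n/n)\le2(\beta'_{ij})^2+C\log n\,\min\{(\beta''_{ij})^2,n^{-1}\}.$$
By (1) and (2),
$$T_1\le C\rho\,(\gamma\log n+\gamma^{2s}+n^{-\nu}\log n). \tag{22}$$

*Regularity of the variances*

Let $\omega_i=\sup_{|h|\le2^{-i}}\|f(\cdot+h)-f\|_1$. Choose $i_0$ with $2^{i_0}\asymp n^{-\nu/2}H$, and note that $n^{-\nu/2}H\ge H^{1/2}$. Since $\phi$ is continuously differentiable, $\|(K_{i_0}f)'\|_1\le C2^{i_0}$.

In the expansion of $f-K_{i_0}f$, each term has $L_1$ norm at most $C2^{-i_0}$. By (20), the terms indexed by $S$ have total $L_1$ norm at most $Cn^{-\nu/2}$. The other terms sum to a function with support in $[-L-2q,L+2q]$ and $L_2$ norm at most $C(2^{-i_0s}+\sqrt\rho)$. Thus for $i\in I$,
$$\omega_i\le C\big(2^{i_0-i}+n^{-\nu/2}+2^{-i_0s}+\sqrt\rho\big)\le C\gamma^{-1}n^{-\vartheta}. \tag{23}$$

The function $\Psi=\sum_j\psi^2(\cdot-j)$ is bounded and has period 1 and mean 1. Hence
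$$\int_0^1\!\int\Psi(2^ix)f(x+2^{-i}h)\,dx\,dh=1 .$$
Also $\sum_jv_{ij}=2^i\int\Psi(2^ix)f(x)\,dx$, and $v_{i,j+1}-v_{ij}=\int\psi_{ij}^2\,\{f(\cdot+2^{-i})-f\}$. These identities give
$$\sum_jv_{ij}\le2^i(1+C\omega_i),\qquad\sum_j|v_{i,j+1}-v_{ij}|\le C2^i\omega_i . \tag{24}$$

*Bound on the exceptional blocks $T_2$*

By (17), each term is at most $CV_{ij}\log n/n$, and it vanishes unless $j\in J_i$. The blocks meeting $S$ therefore contribute at most $C|S|\max_{i\in I}l_i\cdot\log n/n$.

If $B$ is not balanced, then
$$\tfrac34V_B\le V_B-\min_{j\in B}v_{ij}\le\sum_{j\in B}|v_{i,j+1}-v_{ij}|+\frac{2^i\log n}n .$$
By (24), such blocks at level $i$ contribute at most
$$C\,\frac{2^i\log n}n\Big(l_i\omega_i+\frac{2^i\log n}n\Big).$$
Now $\sum_{i\in I}2^i/n\le2\rho/\gamma$ and $\rho\le n^{-\vartheta}$. So (19), (20) and (23) give
$$T_2\le C\rho\,\gamma^{-(4s+4)}n^{-\vartheta}(\log n)^2 . \tag{25}$$

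*Bound on the remaining blocks $T_3$*

By lemma 3(b),
$$T_3\le\sum_{i\in I}\Big[\frac{w_i^2}{3n_1}\sum_jv_{ij}+(1-w_i)^2\sum_{j:(i,j)\notin S}\beta_{ij}^2\Big].$$
In the first sum, use (23), (24) and $n/(3n_1)\le1+Cn^{-\vartheta}$. In the second, use $\beta^2\le(1+\gamma)(\beta')^2+2\gamma^{-1}(\beta'')^2$ with (1) and (20). Since $\gamma^{-1}n^{-\vartheta}\le\gamma$,
$$T_3\le(1+C\gamma)\sum_{i\in I}\Big[w_i^2\frac{2^i}n+(1-w_i)^2e_i\Big]+C\gamma\rho\le\Gamma_n+C\gamma\rho . \tag{26}$$
For the last step, note that before rounding the bracket equals the $i$th term of (3), and that rounding adds at most $3\cdot2^i/n^2$.

*Determination of the exponent $\kappa$*

By the choice of $\gamma$, one has $\gamma^{-(4s+4)}n^{-\vartheta}=\gamma$. Combining (21), (22), (25) and (26),
$$E\|\hat f-f\|_2^2\le\Gamma_n+C\rho\,\gamma^{\min(1,2s)}(\log n)^2 .$$
This proves (9) with $\kappa=\vartheta\min(1,2s)/(8s+10)$.

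*Bound at a point*

Let $f\in\Lambda^t(M,x_0,\delta)$, and put $r=(\log n/n)^{t/(2t+1)}$. The polynomial $\pi$ in (4) is bounded by $A+M\delta^t$ within distance $\delta$ of $x_0$. Its coefficients in powers of $y-x_0$ are therefore bounded. As its degree is less than $t$, it follows that $|f(y)-\pi(y)|\le C|y-x_0|^t$ for every real $y$. Polynomial reproduction then gives
$$|K_{R+1}f(x_0)-f(x_0)|\le C2^{-Rt}\le Cr.$$

Consider an index with $\psi_{ij}(x_0)\ne0$, and any set $B$ of $l$ consecutive indices containing $j$. The wavelets in $B$ are orthogonal to $\pi$ and are supported within $(l+2q)2^{-i}$ of $x_0$. By Bessel's inequality,
$$\|\beta\|_B^2\le C(l2^{-i})^{2t+1}. \tag{27}$$
In particular, $|\beta_{ij}|\le C2^{-i(t+1/2)}$. So on $\Omega$, for every $w\in W$, (17) gives
$$2^{i/2}|\tilde\beta_{ij}(w)-\beta_{ij}|\le C\min\Big\{\sqrt{2^i\log n/n},\,2^{-it}\Big\}+2^{i/2}w_{ij}|\xi_{ij}| . \tag{28}$$
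The first terms on the right sum to at most $Cr$.

For the second terms, suppose $w_{ij}=w>0$. Lemma 3(a) and (27) give $wlv_{ij}/n\le C(l2^{-i})^{2t+1}$, where $l\le Cw^{-2}\log n$. Put $z=nr^2$, so that $z^{2t+1}=n(\log n)^{2t}$. Then
$$w^{4t+1}v_{ij}\le C(z2^{-i})^{2t+1}.$$
If $t<1/4$, then $w^2v_{ij}\le w^{4t+1}v_{ij}$. If $t\ge1/4$, then $(w^2v_{ij})^{(4t+1)/2}\le Cw^{4t+1}v_{ij}$, because $v_{ij}\le A$. With $\zeta=\min\{2t,1/(4t+1)\}$, both cases give
$$w_{ij}^2v_{ij}\le Ch_i^2,\qquad h_i=\min\{1,(z2^{-i})^{(1+\zeta)/2}\}.$$

The numbers $h_i$ are not random and do not depend on $w$. So however the weights are selected, the second term in (28) is at most $C2^{i/2}h_i|\xi_{ij}|/\sqrt{v_{ij}}$. Indices with $v_{ij}=0$ may be omitted, since then $\xi_{ij}=0$ almost surely. Now $E\xi_{ij}^2\le Cv_{ij}/n$. By Minkowski's inequality, the sum of these terms has root mean square at most
$$C\sum_i\sqrt{2^i/n}\;h_i\le C\sqrt{z/n}=Cr .$$

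The linear part and the event $\Omega^c$ add $O(1/n)$ to the risk. Hence both $\tilde f$ and $\bar f$ satisfy (10). So does $\hat f$, which lies between them. All constants are uniform for $t$ bounded away from zero.

*Bound on an interval*

Let $f\in\Lambda_u^t(M,x_0,\delta)$. For $\bar f$, the second term in (28) is absent. The first term and the bound on $K_{R+1}f-f$ are nonrandom, and they apply at every $x$ with $|x-x_0|\le\delta$. The linear part has a bounded number of nonzero coefficients, each with variance $O(1/n)$. Therefore
$$E\sup_{|x-x_0|\le\delta}\big(\bar f(x)-f(x)\big)^2\le Cr^2 .$$
For large $n$, the $O(\log n)$ cells that meet $[x_0-\delta/2,x_0+\delta/2]$ lie in $[x_0-\delta,x_0+\delta]$. The second inequality in (12) now gives (11). ∎

### *4.4 Proof of Theorem 2*

The proof follows Pinsker (1980), using the van Trees inequality as in Gill and Levit (1995). That inequality concerns a regular scalar model with Fisher information at most $\mathcal I$. If the prior density is absolutely continuous, vanishes at the ends of its compact support and has Fisher information $\mathcal I_0$, then the Bayes squared error is at least $1/(\mathcal I+\mathcal I_0)$.

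Let $H$, $\rho$, $\gamma$ and $I$ be as in section 4.3. At level $i\in I$, use the $k_i=2L2^i+O(1)$ indices $j$ with $2^{-i}[j-q,j+q]\subset[-L,L]$. Put
$$f_\theta=f_0+\sum_{i\in I}\sum_j\theta_{ij}\psi_{ij},\qquad\theta_{ij}=\sqrt{(1-\gamma)e_i/k_i}\;Y_{ij}.$$
The $Y_{ij}$ are independent, with density proportional to $e^{-y^2/2}\cos^2(\pi\gamma y/2)$ on $|y|\le1/\gamma$.

The cosine factor decreases in $|y|$, so $EY_{ij}^2\le1$. The score of this density is $-y-\pi\gamma\tan(\pi\gamma y/2)$, and the tangent has bounded second moment. Its Fisher information is therefore at most $1+C\gamma$.

By (18), $\|f_\theta-f_0\|_\infty\le C\gamma^{-1}(\gamma H)^{-s}\le\gamma$ for large $n$, so $f_\theta\in\mathcal D$. By Hoeffding's inequality and (18),
$$P\Big(\sum_j\theta_{ij}^2>e_i\Big)\le\exp(-2k_i\gamma^6)\le\exp(-cH^{3/10}).$$
The coefficients of $f_0$ satisfy (2), by the proof of lemma 1(b). So outside an event of prior probability $O(n^{-2})$, the density $f_\theta$ belongs to the restricted class in the theorem.

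It may be assumed that $f^*$ takes values in $[0,A]$ and vanishes outside $[-L,L]$. Its loss is then bounded, and its maximum risk is at least its Bayes risk minus $O(n^{-2})$.

The information in the sample about $\theta_{ij}$ is $n\int\psi_{ij}^2/f_\theta\le2Ln(1+C\gamma)$. Apply the van Trees inequality to the estimate $\int(f^*-f_0)\psi_{ij}$, conditionally on the other coordinates. By Bessel's inequality, the Bayes risk is at least
$$(1-C\gamma)\sum_{i\in I}\frac{k_i}{2Ln+k_i/e_i}\ge(1-C\gamma)\sum_{i\in I}\frac1{n2^{-i}+1/e_i},$$
where $2^{-i}\le\gamma$ was used. The levels outside $I$ contribute at most $C(\gamma+\gamma^{2s})\rho$ to (3). The theorem follows. ∎

### *4.5 Proof of Theorem 4*

Let $a=\min(b,A-b)/2$. Write $P_0$ and $P_1$ for the laws of the $m$ observations under $f_0$ and under the alternative $f_1$ defined in each step.

*The remainder*

Take two disjoint subintervals of $Q$, each of length $h=b\log n/(4a^2m)$. Let $f_1$ equal $f_0+a$ on the first, $f_0-a$ on the second, and $f_0$ elsewhere. Apply the rule with $\tilde f=f_1$ and $\bar f=f_0$.

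Let $F$ be the event that $|f^*-f_0|>a/2$ on a subset of $Q$ of positive measure. The supremum inequality gives $P_0(F)\le1/n$ for large $n$. By the Cauchy–Schwarz inequality,
$$P_1(F)^2\le(1+2a^2h/b)^m/n\le n^{-1/2}.$$
So under $f_1$, with positive probability, $F$ fails and the squared error inequality holds. This forces $\epsilon_n\ge2h(a/2)^2=b\log n/(8m)$.

*The factor*

Take $\tilde f=f_0$ and $\bar f=(b-a)1_{[-L,L]}$, and fix $y>0$. Divide $Q$ into $m^2$ equal subintervals. If $\int_Q(f^*-b)^2\le\epsilon_n$, then the mean of $f^*$ is below $b-y$ on at most a fraction $\epsilon_n/(y^2|Q|)$ of them. So there is a nonrandom subinterval $J$, depending on $n$, on which this mean is at least $b-y$ with $P_0$-probability tending to one.

Let $f_1=f_0-2a1_J+2a|J|f_0$, which belongs to $\mathcal D$ for large $n$. The total variation distance between $P_0$ and $P_1$ is $O(1/m)$. So with $P_1$-probability tending to one,
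$$\sup_Q|f^*-f_1|\ge2a-y-o(1),\qquad\text{while}\qquad\sup_Q|\bar f-f_1|=a+o(1).$$
Thus $Ka\ge2a-y$ for every $y>0$, and $K\ge2$. ∎

### *4.6 Proof of Theorem 5*

Let $d=\lceil D\log n\rceil$, where the constant $D\ge1$ is chosen below. Let $i$ be the largest integer with $2^{i(2s+1)}\le M^2nd/(2L)$. Let $G$ be the set of multiples $j$ of $d$ with $2^{-i}[j-q,j+q]\subset[-L/2,L/2]$, and put
$$f_n=f_0+n^{-1/2}\sum_{j\in G}\psi_{ij}.$$
The perturbation consists of disjoint bumps of height $a=\|\psi\|_\infty\sqrt{2^i/n}\to0$, spaced $h=d2^{-i}$ apart. For large $n$,
$$|G|/n\le2L2^i/(nd)\le e_i,\qquad|G|/n\asymp(nd)^{-2s/(2s+1)} .$$
Hence $f_n\in\mathcal F_n(s,M,\nu)$.

Define $t$ by $M(h/2)^t=a$. Then $t\to s$, so $t\in[s/2,N]$ for large $n$. Since $a^2h=\|\psi\|_\infty^2d/n$ and $h=2(a/M)^{1/t}$,
$$(\log n/n)^{2t/(2t+1)}\le Ca^2D^{-s/(s+1)},$$
where $C$ does not depend on $D$.

Fix $j\in G$ and a point $x$ in the support of $\psi_{ij}$. The density $g=f_n-n^{-1/2}\psi_{ij}$ equals $b$ within distance $h/2$ of $x$, and differs from $b$ by at most $a$ on $[-L,L]$. So $g\in\Lambda^t(M,x,\delta)$. Also $\int f_n^2/g=1+1/(nb)$. The change of measure used by Brown and Low (1996) now gives
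$$E_{f_n}|f^*(x)-b|\le e^{1/(2b)}\big\{E_g(f^*(x)-b)^2\big\}^{1/2}\le e^{1/(2b)}\sqrt{KC}\,a\,D^{-s/(2s+2)} .$$
Choose $D$ so that the right side is at most $a/4$.

In each bump, $|f_n-b|\ge a/2$ on a set of measure $c2^{-i}$. On that set, $E_{f_n}(f^*(x)-f_n(x))^2\ge a^2/16$. Integrating over all the bumps,
$$E_{f_n}\|f^*-f_n\|_2^2\ge c\,|G|\,2^{-i}a^2\ge c\,|G|/n\ge c\,(n\log n)^{-2s/(2s+1)} .\qquad∎$$
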